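# Minimizing the Probability of Lifetime Cumulative Parisian Ruin and General Penalties on Time in Debt

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual consumes at a constant rate and invests in a Black–Scholes market. We minimize the expectation of an *arbitrary* non-decreasing penalty on the total time that her wealth is negative before she dies. This problem includes minimizing the probability of cumulative Parisian ruin, with a fixed or a random allowance. It had been solved for linear penalties (expected occupation time) and exponential penalties (exponential Parisian ruin). We express the value through the unique solution of one scalar equation, which involves optimally stopping a state-price density reflected at a moving boundary. For piecewise Hölder penalties, with jumps allowed, we construct an optimal feedback strategy. In debt, the individual invests at least as much as an immortal investor who minimizes the probability of ruin, and a more concave penalty always leads to at least as much leverage. For a fixed allowance, we obtain exact asymptotics as the allowance becomes short and as it becomes long.

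**Keywords:** Cumulative Parisian ruin · Occupation time · Optimal investment · Free-boundary problem

**Mathematics Subject Classification:** 93E20 · 91G10 · 60G40 · 35R35

## 1 Introduction

An individual who consumes at a fixed rate may outlive her wealth. Young [1] found the investment strategy $\pi_0$ that makes this event least likely, and Bayraktar and Young [2] showed that $\pi_0$ also minimizes the expectation of every non-increasing function of lifetime minimum wealth. The question of how to control the *depth* of debt thus has a complete answer.

A lender may care just as much about the *duration* of debt. Let $A$ be the total time before death during which wealth is negative, and consider minimizing $\mathbb E\,g(A)$. Bayraktar and Young [3] solved the case $g(s)=s$. Liang and Young [4] minimized the probability of lifetime exponential Parisian ruin, which is the case $g(s)=1-e^{-\rho s}$; see Landriault et al. [5] for this equivalence. Their optimal strategy changes with $\rho$, so the answer for duration must depend on $g$. In both cases the time already spent in debt drops out of the problem, which reduces to an ordinary differential equation.

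That reduction fails for the simplest rule a lender might impose, namely, at most $T$ years in debt in total. Guérin and Renaud [6], motivated by cumulative Parisian options (Chesney et al. [7]), call a violation of this rule *cumulative Parisian ruin*, and they compute its probability for uncontrolled processes. The related control problems that we know of use a running cost or a killing rate, so that accumulated time again drops out [8–12]. We know of no earlier solution of the control problem for cumulative Parisian ruin with a fixed allowance.

In this paper, we solve the problem for every non-decreasing $g$ with $g(0+)=0$ and finite expected cost, in the model of [3, 4]. Theorem 2.2 gives the value through the unique solution $z$ of
$$
\frac{c}{rq}\,z(s)+\sup_\tau\mathbb E\Big[LY_\tau-c\int_0^\tau Y_t\,dt\Big]=\int_{[s,\infty[}e^{-\lambda u}\,dg(u),\qquad s\ge0 .
$$
Here $c$ is the consumption rate, $r$ the interest rate, $\lambda$ the force of mortality, $L$ the credit limit, and $q$ the exponent in Young's solution. The process $Y$ is the state-price density, started at $z(s)$ and reflected upward at $z(s+\cdot)$. The theorem also gives an optimal strategy when $g$ is piecewise Hölder continuous with exponent $1/2$. We then show that the comparisons of strategies in [3, 4] are instances of laws that hold for all such penalties.

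Several ingredients come from elsewhere. Reflected state-price densities are used for borrowing constraints by El Karoui and Jeanblanc-Picqué [13], and are combined with stopping by Bo et al. [14]. For a given boundary, our stopping problem resembles the Russian option of Shepp and Shiryaev [15]. The closest precedent for the boundary equation is due to Kruse and Strack [16], who characterize an optimal stopping boundary through a diffusion reflected at it. We join two diffusions by the time allocation used for continuous bandits (Mandelbaum [17]). Our comparison of penalties is analogous to Xia's comparison of utility functions [18].

Section 2 formulates and solves the problem. Section 3 derives properties of the solution. Section 4 treats short and long fixed allowances, and Section 5 concludes.

## 2 Minimizing a General Penalty on Time in Debt

### 2.1 Financial Model and Verification Theorem

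Fix positive constants $r,c,\sigma,\lambda,L$ and $\mu>r$. Let $a=c/r$ be the safe level. If $\pi_t$ is the amount held in the risky asset, wealth follows
$$
dW_t=\big(rW_t+(\mu-r)\pi_t-c\big)dt+\sigma\pi_t\,dB_t,\qquad W_0=w\in[-L,a].\tag{2.1}
$$
An *admissible strategy* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ on it, and a progressively measurable $\pi$. We require that $\int_0^t\pi_u^2\,du<\infty$ for all $t$, and that $\pi=0$ once $W$ leaves $]-L,a[$. Hence wealth remains negative after the time $\tau_L$ at which it reaches $-L$, as assumed in [3, 4]. The time of death $\tau_d$ is exponential with rate $\lambda$ and is independent of the filtration. Put
$$
A_t=\int_0^t\mathbf 1_{\{W_u<0\}}\,du,\qquad O_t=t-A_t .
$$

A *penalty* is a non-decreasing, left-continuous function $g$ on $[0,\infty[$ with $g(0)=g(0+)=0$ and $0<\mathbb E\,g(\tau_d)<\infty$. Define
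$$
J(w,\pi)=\mathbb E\,g(A_{\tau_d}),\qquad \psi(w)=\inf_\pi J(w,\pi).
$$
If $g(s)=\mathbb P(\chi<s)$ for an independent, unobserved allowance $\chi>0$, then $J=\mathbb P(A_{\tau_d}>\chi)$ is the probability of lifetime cumulative Parisian ruin.

We encode $g$ by
$$
h(s)=\int_{[s,\infty[}e^{-\lambda u}\,dg(u).
$$
This function is non-increasing, left-continuous, and continuous at $0$, with $h(0)=\mathbb E\,g(\tau_d)$ and $h(\infty)=0$. If $t_u=\inf\{t:A_t>u\}$, then
$$
\mathbb P(A_{\tau_d}>u)=\mathbb E\,e^{-\lambda t_u}=e^{-\lambda u}\,\mathbb E\Big[1-\int_0^\infty\mathbf 1_{\{A_t\le u\}}\lambda e^{-\lambda O_t}\,dO_t\Big].
$$
Integrating against $dg(u)$ gives
$$
J(w,\pi)=h(0)-\mathbb E\,I_\infty,\qquad I_t=\int_0^t\lambda e^{-\lambda O_u}h(A_u)\,dO_u.\tag{2.2}
$$

Let $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$, and let $q>1$ solve
$$
(rq-\lambda)(q-1)=q\delta.\tag{2.3}
$$
Set
$$
k=\frac qa,\qquad Q(w)=\Big(1-\frac{w^+}{a}\Big)^q,\qquad \pi_0(w)=\frac{\mu-r}{\sigma^2}\,\frac{a-w}{q-1}.
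$$
By [1], $Q$ is the minimum probability of lifetime ruin, and $\pi_0$ attains it.

We now introduce the dual problem. Let $\mathcal Z$ be the class of bounded, left-continuous functions $z\ge0$ on $[0,\infty[$ such that $z(\infty)=0$ and, for some $C$,
$$
z(t)\le z(s)+C\sqrt{t-s},\qquad s\le t.\tag{2.4}
$$
Such a function is upper semicontinuous but may jump down. With $H_t=e^{-(r+\delta)t-\theta B_t}$, define
$$
Y_t=Y^{y,s}_t=H_t\max\Big\{y,\ \sup_{v\le t}\frac{z(s+v)}{H_v}\Big\},\qquad
U^z(y,s)=\sup_\tau\mathbb E\Big[LY_\tau-c\int_0^\tau Y_t\,dt\Big],\tag{2.5}
$$
in which $\tau$ ranges over the bounded stopping times of $B$. The process $Y$ is continuous, and
$$
dY_t=-rY_t\,dt-\theta Y_t\,dB_t+d\Lambda_t,
$$
where $\Lambda$ is non-decreasing and grows only when $Y_t=z(s+t)$. Note that $U^z(y,s)\ge Ly$ and that $U^z(\cdot,s)$ is constant on $[0,z(s)]$.

We shall compare $U^z$ with an explicit function. Let $\bar y=(1+L/a)^{\delta/r}$. Let $u_1$ be the convex $C^1$ function with $u_1(y)=Ly$ for $y\ge\bar y$ and $u_1'(y)=a\big((y\vee1)^{r/\delta}-1\big)$ for $y\le\bar y$. For $\zeta>0$, put $u_\zeta(y)=\zeta u_1(y/\zeta)$, and let
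$$
m=u_1(0)=\frac{c}{r+\delta}\Big[\Big(1+\frac La\Big)^{1+\delta/r}-1\Big].
$$
Then $u_\zeta=m\zeta$ on $[0,\zeta]$, $Ly\le u_\zeta(y)\le Ly+m\zeta$, and
$$
\delta y^2u_\zeta''-ryu_\zeta'\le cy\quad\text{a.e., with equality on } ]\zeta,\zeta\bar y[.\tag{2.6}
$$

**Lemma 2.1.** *Let $z\in\mathcal Z$. Then $U=U^z$ is finite, and its restriction to $\mathcal D=\{(y,s):y\ge z(s)\}$ is continuous. The process $U(Y_t,s+t)-c\int_0^tY_v\,dv$ is a continuous supermartingale, and it is a martingale up to*
$$
\tau^*=\inf\{t:U(Y_t,s+t)=LY_t\}.
$$

*Proof.* For $s\le S$, let $U_S$ be the value in (2.5) under the restriction $\tau\le S-s$. By (2.6) and Itô's formula, $u_\zeta(Y_t)-c\int_0^tY_v\,dv$ is a supermartingale on any time interval on which $z\le\zeta$, because $u_\zeta'=0$ where $\Lambda$ grows. Applying this after time $S$ gives
$$
U_S\le U\le U_S+m\sup_{t\ge S}z(t).\tag{2.7}
$$

We next record a stability property. For a bounded function $f\ge0$, let $Y[f]_t=\sup_{v\le t}f(v)H_t/H_v$. Call $f$ and $f'$ *$\varepsilon$-close* if for each $v\le S$ there is $v'\in[(v-\varepsilon)^+,v]$ with $f(v)\le f'(v')+\varepsilon$, and the same holds with $f$ and $f'$ exchanged. Uniform continuity of $H$ and dominated convergence show that, for such a pair,
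$$
\mathbb E\sup_{t\le S}\big|Y[f]_t-Y[f']_t\big|\le\omega(\varepsilon).\tag{2.8}
$$
Here $\omega(0+)=0$, and $\omega$ depends only on $S$ and on a common bound for $f$ and $f'$.

For $(y,s)\in\mathcal D$, we have $Y^{y,s}=Y[f]$ with $f(0)=y$ and $f(v)=z(s+v)$ for $v>0$. Let $f'$ correspond to $(y',s+\eta)\in\mathcal D$, with $\eta\ge0$. By (2.4), both $f'(v)-f(v)$ and $f(v)-f'((v-\eta)^+)$ are at most $|y-y'|+C\sqrt\eta$. Thus $U_S$ is continuous on $\mathcal D\cap\{s\le S\}$ by (2.8), and $U$ is continuous on $\mathcal D$ by (2.7).

By the Markov property, $U_S(Y_t,s+t)-c\int_0^tY_v\,dv$ is the Snell envelope of a continuous reward with integrable supremum. It is therefore a supermartingale, and a martingale until it first meets the reward [20, Theorem 2.2]. By (2.7) and continuity, these meeting times increase to $\tau^*$ as $S\to\infty$. Both properties pass to the limit. ∎

The following verification theorem requires no smoothness of $g$, $z$, or $U^z$.

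**Theorem 2.1.** *Suppose $z\in\mathcal Z$ and $U=U^z$ satisfy*
$$
U(y,s)+y/k\ge h(s)\quad\text{on }\mathcal D.\tag{2.9}
$$
*Then, for every admissible $\pi$ and every $y\ge z(0)$,*
$$
J(w,\pi)\ge Q(w)\big[h(0)-U(y,0)+w^-y\big].\tag{2.10}
$$

*Proof.* Tanaka's formula gives a continuous, non-decreasing process $\ell$, growing only on $\{W=0\}$, such that
$$
dW^-=-\mathbf 1_{\{W<0\}}dW+d\ell,\qquad dW^+=\mathbf 1_{\{W\ge0\}}dW+d\ell .
$$
We construct one process for each sign of wealth.

For non-negative wealth, let $\nu=\sigma\pi/(a-W)$. By (2.3), the $dt$-coefficient of $e^{-\lambda O}Q(W)$ on $\{0\le W<a\}$ equals that process multiplied by
$$
-\lambda+qr-q\theta\nu+\tfrac12q(q-1)\nu^2=\tfrac12q(q-1)\Big(\nu-\frac{\theta}{q-1}\Big)^2=:\gamma\ge0 .
$$
Set $\gamma=0$ elsewhere, and define $N_t=\exp\big(-\int_0^t\gamma_u\,du-\lambda O_t\big)Q(W_t)$. Then
$$
dN=dM-kN\,d\ell,
$$
where $M$ is a stochastic integral with respect to $\mathbf 1_{\{W\ge0\}}dB$. Moreover, $D=e^{-\lambda O}-N$ is non-negative.

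For negative wealth, work on a finite interval $[0,t_0]$. There we may write $\int_0^t\mathbf 1_{\{W_u<0\}}dB_u=\hat B(A_t)$ for a Brownian motion $\hat B$, and stochastic integrals commute with this time change. This is [21, Theorem 3.4.6 and Proposition 3.4.8], applied after replacing the integrand by $1$ beyond $t_0$. Construct $Y=Y^{y,0}$ from $\hat B$. By Lemma 2.1, the Doob–Meyer decomposition, and martingale representation,
$$
dU(Y_s,s)=cY_s\,ds+\xi_s\,d\hat B_s-dK_s,
$$
where $K$ is continuous, non-decreasing, and constant up to $\tau^*$. Define
$$
\Gamma_t=U(Y_{A_t},A_t)-W_t^-\,Y_{A_t}.
$$
This process is adapted, and $\Gamma\ge0$ up to $\tau_L$. The product rule gives
$$
d\Gamma=dM'-dK_A-W^-d\Lambda_A-Y_A\,d\ell,
$$
where $M'$ is a stochastic integral with respect to $\mathbf 1_{\{W<0\}}dB$. In particular, $\langle N,\Gamma\rangle=0$.

Now put
$$
\Sigma_t=N_t\Gamma_t-\int_0^th(A)\,dN+h(0)D_0 .
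$$
Since $dI=-h(A)(dN+dD)$, integration by parts yields, for $t\le\tau_L$,
$$
\Sigma_t=I_t+N_t\Gamma_t+h(A_t)D_t-\int_{[0,t[}D\,dh(A)\ \ge\ I_t\ \ge\ 0.\tag{2.11}
$$
On the other hand, up to the differential of a local martingale,
$$
d\Sigma=-N\,dK_A-NW^-d\Lambda_A-kN\big[U(Y_A,A)+Y_A/k-h(A)\big]d\ell.\tag{2.12}
$$
By (2.9), $\Sigma$ stopped at $\tau_L$ is a non-negative local supermartingale. Hence $\mathbb E\,I_{t_0\wedge\tau_L}\le\Sigma_0$. The process $I$ is constant after $\tau_L$, so letting $t_0\to\infty$ and using (2.2) gives (2.10). ∎

### 2.2 Solving for $\psi$ via a Reflected Free-Boundary Problem

We say that $z\in\mathcal Z$ *solves the boundary equation* if $U^z$ is non-decreasing in $y$ and
$$
z(s)/k+U^z\big(z(s),s\big)=h(s),\qquad s\ge0.\tag{2.13}
$$
Every solution satisfies (2.9). The corresponding free-boundary problem is
$$
\begin{cases}
U_s+\delta y^2U_{yy}-ryU_y=cy, & z(s)<y<y_L(s),\\
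U=h(s)-y/k,\quad U_y=0, & y=z(s),\\
U=Ly,\quad U_y=L, & y=y_L(s).
\end{cases}\tag{2.14}
$$
At $z(s)$, the function $U$ meets $h(s)-y/k$ at an angle. This is a condition of Bernoulli type, so (2.14) is not a standard obstacle problem.

We construct a solution by backward recursion. Let $\Delta=2^{-j}<1/(kc)$ and $h_j=h\mathbf 1_{[0,j]}$, and let $s$ run through the multiples of $\Delta$. If $h_j(s)=0$, set $z_j(s)=0$ and $U_j(y,s)=F(y)=Ly$. Otherwise, define $F$, $z_j(s)$, and $U_j(\cdot,s)$ successively by
$$
\begin{aligned}
&F(y)=\max\big\{Ly,\ \mathbb E\,U_j(yH_\Delta,s+\Delta)-a(1-e^{-r\Delta})y\big\},\\
&F(z_j(s))+z_j(s)/k=h_j(s),\qquad U_j(y,s)=F\big(y\vee z_j(s)\big).
\end{aligned}\tag{2.15}
$$
Finally, put
$$
\beta_0=\frac1{1+kL},\qquad\beta_\infty=\frac1{1+km}.
$$

**Proposition 2.1.** *Every subsequence of $(z_j,U_j)$ has a further subsequence that converges at all dyadic times to $(z,U^z)$, where $z$ solves the boundary equation. Moreover:*

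1. *$U^z$ is convex in $y$, with slopes in $[0,L]$, and is non-increasing in $s$.*
2. *$k\beta_\infty h\le z\le k\beta_0h$, and $U^z(\cdot,s)\le u_{k\beta_\infty h(s)}$ whenever $h(s)>0$.*
3. *Limits $U$ and $\tilde U$ obtained for $h$ and $\tilde h$ along the same subsequence satisfy $\|U-\tilde U\|_\infty\le\|h-\tilde h\|_\infty$.*

*Proof.* Within one step of (2.15), we omit $j$ and $s$, write $n=F(z)=h-z/k$, and use primes for quantities at time $s+\Delta$.

*Step 1: Monotonicity.* Assume inductively that $U'=\max(F',n')$ is convex with slopes in $[0,L]$, that $F\ge F'$, and that $z'>0$ if $h'>0$. These statements hold when $h'=0$.

The function $F$ is convex, with slopes in $[-c\Delta,L]$, so $F(y)+y/k$ increases strictly to infinity. If $h>0$, then $F(0)=n'<h$, so $z$ exists, is unique, and is positive. If $z\le z'$, then $n=h-z/k\ge n'$. If $z>z'$, then $n=F(z)\ge F'(z)\ge n'$. Thus $F(z)\ge F(0)$, and convexity gives $U=\max(F,n)$. Hence $U$ is convex with slopes in $[0,L]$, and $U\ge U'$. The last inequality orders the next pair of functions $F$, which completes the induction.

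*Step 2: Comparison.* Suppose $V\ge F$ is non-decreasing, is constant on $[0,\zeta]$, and satisfies $V(0)+\zeta/k\ge h$. If $z\ge\zeta$, then $n=h-z/k\le V(0)$. If $z<\zeta$, then $n=F(z)\le V(0)$. In either case, $U\le V$.

Apply this inductively, at grid times $s\ge s_0$, with $V=u_\zeta$ and $\zeta=k\beta_\infty h(s_0)$. The hypothesis $V\ge F$ follows from (2.6), and $m\zeta+\zeta/k=h(s_0)$. We obtain $U_j(\cdot,s_0)\le u_\zeta$, and hence $z_j(s_0)\ge\zeta$ for $s_0\le j$. Also, $n\ge Lz$ gives $z\le k\beta_0h$. Taking instead $V=\tilde U_j(\cdot,s)+\|h-\tilde h\|_\infty$ proves the discrete version of item 3.

*Step 3: A one-sided modulus.* The recursion (2.15) is the dynamic programming equation for a discrete version of (2.5). In that version, stopping and reflection occur only at grid times, and the cost per step is $a(1-e^{-r\Delta})Y$.

Let $s<t\le s+1$ be grid times, and let $t'$ maximize $z_j$ over the grid times in $[s,t]$. Start the discrete process at $(z_j(s),s)$. Until time $t'$, it is at most $z_j(t')\Omega$, where
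$$
\Omega=\max_{u\le v\le t-s}H_v/H_u,\qquad \mathbb E\,\Omega-1\le C\sqrt{t-s}.
$$
The function $U_j(\cdot,t')$ is non-decreasing and $L$-Lipschitz, and it dominates $Ly$. Dropping the running cost, we get
$$
n_j(s)\le\mathbb E\,U_j\big(z_j(t')\Omega,t'\big)\le n_j(t')+Lkh(0)(\mathbb E\,\Omega-1).
$$
Since $z_j=k(h_j-n_j)$ and $h_j$ is non-increasing, $z_j(t)\le z_j(t')\le z_j(s)+C'\sqrt{t-s}$. By boundedness, (2.4) holds on the whole grid, uniformly in $j$.

*Step 4: Passage to the limit.* Choose a subsequence along which $n_j$ converges at every dyadic time. The limit $n^*$ is non-increasing, and $z^*=k(h-n^*)$ satisfies (2.4). Put $n(0)=n^*(0)$, $n(s)=n^*(s-)$ for $s>0$, and $z=k(h-n)$. Then $z\in\mathcal Z$. At dyadic times, monotonicity of $n^*$ gives $z\le z^*$, while (2.4) gives $z^*\le z$. Thus $z_j\to z$ there.

Fix $y$ and dyadic times $s<S$. Extend $z_j$ by zero off its grid. For each $\varepsilon>0$, the functions $z_j(s+\cdot)$ and $z(s+\cdot)$ are $\varepsilon$-close for large $j$. To see this, take $v'$ to be the last point not exceeding $v$ in a fixed, sufficiently fine dyadic grid, and use (2.4). By (2.8), and by rounding stopping times up to the grid, the discrete values with horizon $S$ converge to $U^z_S(y,s)$.

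Imposing the horizon changes $U_j$ by at most $h(S)$, because $U_j(y,S)\le Ly+h(S)$. Together with (2.7), this gives $U_j(y,s)\to U^z(y,s)$. All the assertions follow at dyadic times. They extend to all times because $h$, $z$, and $U^z(y,\cdot)$ are left-continuous, the last by Lemma 2.1. ∎

To construct an optimal strategy, we use the following condition. It covers piecewise Lipschitz penalties, with or without jumps.

**(R)** There is a set $\mathcal E\subset\,]0,\infty[$, finite in each bounded interval, such that $g$ is locally Hölder continuous with exponent $1/2$ on $[0,\infty[\,\setminus\mathcal E$.

In the next two lemmas, we assume (R), and $z$ is any solution of the boundary equation with properties 1 and 2 above. Let $T=\sup\{s:h(s)>0\}$, and call $s$ *regular* if $s<T$ and $s\notin\mathcal E$. Write $U=U^z$ and
$$
y_L(s)=\min\{y:U(y,s)=Ly\},\qquad\mathcal C=\{(y,s):z(s)<y<y_L(s)\}.
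$$
The function $y_L$ is finite and non-increasing, and $U(y,s)=Ly$ for all $y\ge y_L(s)$.

**Lemma 2.2.** *In $\mathcal C$, the function $U$ is smooth, solves the differential equation in (2.14), and satisfies*
$$
\delta yU_{yy}\ge c+rU_y>0.\tag{2.16}
$$
*For every $s$, $U(\cdot,s)$ is differentiable on $]z(s),\infty[$. If $s$ is regular, then $z$ is continuous near $s$, $z(s)<y_L(s)$, and $U_y(z(s),s)=0$.*

*Proof.* The set $\mathcal C$ is relatively open, and neither reflection nor stopping occurs in it. By Lemma 2.1, on each closed rectangle in $\mathcal C$, $U$ agrees with the classical solution of the equation having the same continuous parabolic boundary values. The equation and $U_s\le0$ give (2.16).

Suppose that $y_L(s)>z(s)$, and let $y=y_L(s)-\varepsilon$. Because $y_L$ is non-increasing, the time $\tau^*$ associated with $y$ tends to $0$ almost surely as $\varepsilon\downarrow0$. By (2.4), there is a stopping time $\rho\in\,]0,1]$ before which no reflection occurs, for all small $\varepsilon$. Apply Lemma 2.1 at $\tau^*\wedge\rho$, as an equality from $y$ and as an inequality from $y_L(s)$. Since $U$ is non-decreasing in $y$,
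$$
\frac{U(y_L(s),s)-U(y,s)}{\varepsilon}\ge L\,\mathbb E[H_{\tau^*};\tau^*\le\rho]-c\,\mathbb E\int_0^{\tau^*\wedge\rho}H_t\,dt\longrightarrow L.
$$
This proves differentiability at $y_L(s)$, and hence on $]z(s),\infty[$.

Now let $s$ be regular. The function $h-z/k=U(0,\cdot)$ is non-increasing, so (R) and (2.4) show that $z$ is $1/2$-Hölder near $s$. Also, $z(s)>0$. Starting from $z(s)$, we therefore have, for some $C_1>0$,
$$
\mathbb E\,Y_t\ge\mathbb E\max\{z(s)H_t,\ z(s)-C\sqrt t\}=z(s)+C_1\sqrt t+O(t).
$$
The running cost is $O(t)$, so $U(z(s),s)>Lz(s)$. That is, $z(s)<y_L(s)$.

Finally, let $y=z(s)+\varepsilon$. By the law of the iterated logarithm, the time $\rho_\varepsilon$ at which $Y^{y,s}$ and $Y^{z(s),s}$ coalesce tends to $0$ almost surely. Let $\rho>0$ be the minimum of $1$ and the time $\tau^*$ for a fixed starting point in $]z(s),y_L(s)[$. For small $\varepsilon$, neither process is stopped before $\rho$. Hence Lemma 2.1 gives
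$$
0\le U(y,s)-U(z(s),s)\le L\varepsilon\,\mathbb E[H_\rho;\rho_\varepsilon\ge\rho]=o(\varepsilon).\qquad∎
$$

For regular $s$ and $-L<w<0$, there is thus a unique $y=y(w,s)$ with $U_y(y,s)=-w$, and $(y,s)\in\mathcal C$. Set $y(w,s)=z(s)$ for $w\ge0$, and define
$$
\pi^*(w,s)=\begin{cases}
\dfrac{\mu-r}{\sigma^2}\,y\,U_{yy}(y,s)\Big|_{y=y(w,s)}, & -L<w<0,\\[1.5ex]
\pi_0(w), & 0\le w\le a.
\end{cases}\tag{2.17}
$$
This feedback can be discontinuous and unbounded, so we construct its wealth process directly.

**Lemma 2.3.** *For $-L<w<a$, there is an admissible strategy with $\pi_t=\pi^*(W_t,A_t)$ for almost every $t<\tau_L$. Let $Y$ be as in the proof of Theorem 2.1, with $y=y(w,0)$. Then $\tau_L=\inf\{t:A_t=\tau^*\}$ and, for $t\le\tau_L$,*
$$
W_t^-=U_y(Y_{A_t},A_t),\qquad W_t^-=0\iff Y_{A_t}=z(A_t).\tag{2.18}
$$

*Proof.* If $w>0$, we follow $\pi_0$ until wealth reaches $0$. It therefore suffices to consider $w\le0$.

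*Step 1: Debt, measured on its own clock.* Construct $Y=Y^{y,0}$ from a Brownian motion $\hat B$. Since $z=0$ after $T$, we have $\tau^*\le T$.

For each fixed $s>0$, $Y_s>z(s)$ almost surely. This is clear if $z(s)=0$. Otherwise, it follows from $Y_s\ge(z(s)-C\sqrt v)H_s/H_{s-v}$ and the law of the iterated logarithm as $v\downarrow0$. Thus, almost surely, $Y_s>z(s)$ for almost every $s$, and also at each of the countably many non-regular times $s\le T$.

By Lemmas 2.1 and 2.2, $U$ is therefore differentiable in $y$ at $(Y_s,s)$, and continuous nearby, for every $s\le\tau^*$. Put $X_s=U_y(Y_s,s)$. When convex functions converge pointwise, their subgradients converge at points where the limit is differentiable [22, Theorem 24.5]. Hence $X$ is continuous. By Lemma 2.2, $X_s=0$ exactly when $Y_s=z(s)$. Moreover, $X<L$ before $\tau^*$, and $X_{\tau^*}=L$ if $\tau^*<\infty$.

Let $R_s=Y_sU_{yy}(Y_s,s)$ when $0<X_s<L$, and let $R_s=0$ otherwise. Differentiating the equation in (2.14) and applying Itô's formula, we find that, while $0<X<L$,
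$$
dX=(rX+c-\theta^2R)\,ds-\theta R\,d\hat B .
$$
A continuous path makes only finitely many crossings between $\varepsilon/2$ and $\varepsilon$ in bounded time. We may therefore apply Itô's formula to $((X-\varepsilon)^+)^2$ before $\tau^*$. This process is bounded by $L^2$, and its drift is at least
$$
\theta^2(R^2-2LR)\mathbf 1_{\{X>\varepsilon\}}\ge\theta^2(R^2/2-2L^2)\mathbf 1_{\{X>\varepsilon\}}.
$$
Localizing and letting $\varepsilon\downarrow0$ gives $\mathbb E\int_0^{t\wedge\tau^*}R^2\,ds<\infty$. We can now let $\varepsilon\downarrow0$ in Tanaka's formula for $(X-\varepsilon)^+$, which yields
$$
dX=(rX+c-\theta^2R)\,ds-\theta R\,d\hat B+d\hat\ell.\tag{2.19}
$$
Here $\hat\ell$ is continuous and non-decreasing, starts at $0$, and grows only on $\{X=0\}$. After $\tau^*$, continue (2.19) with $R=0$ and $\hat\ell$ constant.

*Step 2: Positive wealth, measured on its own clock.* Take an independent Brownian motion $\tilde B$. Let $\nu_0=\theta/(q-1)$ and $G_s=\exp\big((r-\theta\nu_0-\nu_0^2/2)s-\nu_0\tilde B_s\big)$. Define
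$$
\tilde X_s=a\Big(1-\frac{G_s}{\max_{v\le s}G_v}\Big),\qquad\tilde\ell_s=a\log\max_{v\le s}G_v .
$$
Then $0\le\tilde X<a$, $\tilde X>0$ at almost every time, $\tilde\ell$ grows only on $\{\tilde X=0\}$, and
$$
d\tilde X=\big(r\tilde X+(\mu-r)\pi_0(\tilde X)-c\big)ds+\sigma\pi_0(\tilde X)\,d\tilde B+d\tilde\ell.\tag{2.20}
$$

*Step 3: Joining the two clocks.* The process $\hat\ell$ has intervals of constancy at only countably many levels. At any fixed level, $\tilde\ell$ almost surely has none. By independence, the two processes almost surely have no common level of constancy. Consequently,
$$
\hat\ell(A_t)=\tilde\ell(O_t),\qquad A_t+O_t=t
$$
has a unique non-negative solution, and both $A$ and $O$ are non-decreasing. For the same reason, $X_{A_t}$ and $\tilde X_{O_t}$ are never both positive.

Set $W_t=\tilde X_{O_t}-X_{A_t}$. Because $X$ and $\tilde X$ are positive almost everywhere, $dA$ is carried by $\{W<0\}$ and $dO$ by $\{W>0\}$. Hence $dA_t=\mathbf 1_{\{W_t<0\}}dt$.

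For $s,s'\in[0,t]$ with $s+s'\ge t$, we have
$$
\{A_t\le s,\ O_t\le s'\}=\{\hat\ell(s)\ge\tilde\ell(t-s)\}\cap\{\tilde\ell(s')\ge\hat\ell(t-s')\},
$$
and the event on the left is empty if $s+s'<t$. Thus the $(A_t,O_t)$ are increasing, bounded stopping points for the two-parameter filtration of $(\hat B,\tilde B)$. A continuous two-parameter martingale sampled along such points is a martingale (Kurtz [23]).

Apply this result to $\hat B$, $\tilde B$, $\int R\,d\hat B$, and their compensated squares and products. By Lévy's characterization, $B_t=\hat B(A_t)+\tilde B(O_t)$ is a Brownian motion in the sampled filtration. The resulting brackets also show that $d\hat B(A_t)=\mathbf 1_{\{W_t<0\}}dB_t$ and that $\int R\,d\hat B$ commutes with the time change. The same argument applies to the stochastic integral in (2.20).

Finally, subtract the time-changed (2.19) from the time-changed (2.20). The terms $\hat\ell$ and $\tilde\ell$ cancel. What remains is (2.1), with $\pi=\theta R_A/\sigma$ on $\{W<0\}$ and $\pi=\pi_0(W)$ elsewhere. ∎

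We can now prove the main result.

**Theorem 2.2.** *Let $g$ be any penalty. The boundary equation has exactly one solution $z$, and $z_j\to z$ at every dyadic time. The value function is*
$$
\psi(w)=\begin{cases}
h(0)-\min\limits_{y\ge0}\big\{U^z(y,0)+wy\big\}, & -L\le w<0,\\[1.5ex]
\dfrac{c\,z(0)}{rq}\Big(1-\dfrac{rw}{c}\Big)^q, & 0\le w\le c/r.
\end{cases}\tag{2.21}
$$
*If $g$ satisfies* (R), *then the feedback strategy $\pi^*(W_t,A_t)$ of Lemma 2.3 is optimal.*

*Proof.* The cases $w=-L$ and $w=a$ are immediate, so let $-L<w<a$.

First assume (R). Let $z$ be a solution with properties 1 and 2 of Proposition 2.1. The right side of (2.21) is the maximum over $y$ of the right side of (2.10), and it is attained at $y=y(w,0)$. We show that the strategy of Lemma 2.3 gives equality in (2.10).

Up to $\tau_L$, the first term in (2.12) vanishes because $A\le\tau^*$. The other two vanish by (2.18) and (2.13). Thus $\Sigma$ is a local martingale. Also, $\gamma=0$, so $D$ vanishes outside the open set $\{t:W_t>0\}$, on which $A$ is locally constant. The integral in (2.11) is therefore zero. By convexity, $\Gamma=U-Y_AU_y\le U(0,A)\le h(A)$. Hence
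$$
0\le\Sigma_t-I_t\le e^{-\lambda O_t}h(A_t).
$$
It follows that $\Sigma$ stopped at $\tau_L$ is a bounded martingale. If $\tau_L<\infty$, then $\Sigma=I$ at $\tau_L$, because $\Gamma=D=0$ there. Otherwise, $\Sigma_t-I_t\to0$, because $A_t+O_t\to\infty$. Thus $\mathbb E\,I_\infty=\Sigma_0$, which proves optimality and (2.21).

Next, let $g$ be arbitrary, and let $z$ be a limit from Proposition 2.1. Choose $\varepsilon_i\downarrow0$ with $\varepsilon_i<h(0)$ and $h(0)/\varepsilon_i\notin\mathbb N$, and put $h^i=\varepsilon_i\lfloor h/\varepsilon_i\rfloor$. Each $h^i$ corresponds to a step penalty with finitely many jumps, which satisfies (R). Along a common further subsequence, we obtain solutions with $\|U^i-U^z\|_\infty\le\varepsilon_i$. By (2.2), replacing $h$ by $h^i$ changes the cost of any strategy by at most $2\varepsilon_i$. Hence (2.21) passes to the limit.

The same argument applies to the shifts $h(s+\cdot)$ and $z(s+\cdot)$ whenever $h(s)>0$ and all of $h,h^1,h^2,\dots$ are continuous at $s$. For these $s$, the value of the shifted problem at $w=0$ is $z(s)/k$.

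Now let $\tilde z$ be any solution. Theorem 2.1, applied to its shifts, gives $\tilde z(s)\le z(s)$ for the values of $s$ just described. Both functions vanish where $h=0$, so $\tilde z\le z$ everywhere by left-continuity.

For the reverse inequality, recall that $U_j\ge F$ and that $U_j(\cdot,s)$ is constant on $[0,z_j(s)]$. By backward induction, $U_j$ dominates the discrete stopping value with reflecting boundary $\tilde z\wedge z_j$ and any finite horizon. Passing to the limit as in Step 4 of Proposition 2.1 gives $U^{\tilde z}\le U^z$. Therefore,
$$
\tilde z=k\big(h-U^{\tilde z}(0,\cdot)\big)\ge k\big(h-U^z(0,\cdot)\big)=z.
$$
This proves uniqueness, and hence convergence of the whole sequence. ∎

**Remark 2.1.** Theorem 2.2 also determines which targets for the *distribution* of time in debt are feasible. Fix $s_1,\dots,s_n>0$ and $p_1,\dots,p_n\ge0$. The attainable vectors $\big(\mathbb P(A_{\tau_d}>s_i)\big)_i$ form a convex set, because a strategy may be chosen by an initial lottery. By the separation theorem, the bounds $\mathbb P(A_{\tau_d}>s_i)\le p_i+\varepsilon$ can be met simultaneously for every $\varepsilon>0$ if and only if $\sum_ib_ip_i\ge\psi(w)$ for every penalty $g=\sum_ib_i\mathbf 1_{]s_i,\infty[}$ with $b_i\ge0$.

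## 3 Properties of the Value Function and the Optimal Investment Strategy

Three questions guide this section.

1. How much leverage is common to all penalties?
2. How does leverage depend on the shape of the penalty, and on the time already spent in debt?
3. How much can the shape of the penalty affect the value?

Whenever $\pi^*$ appears, we assume (R) and take $s$ to be regular.

**Proposition 3.1.** *For $-L<w<0$,*
$$
\pi^*(w,s)\ \ge\ \frac{2(c-rw)}{\mu-r}\ >\ \pi_0(w).\tag{3.1}
$$

*Proof.* The first inequality is (2.16) with $U_y=-w$. The second is equivalent to $r(q-1)>\delta$, and (2.3) gives $r(q-1)-\delta=\lambda(q-1)/q>0$. ∎

The middle expression in (3.1) is Browne's strategy [19] for minimizing the probability of ever being ruined. Thus, whatever the penalty, an individual in debt takes at least the risk that an immortal would take. Proposition 4.2 shows that this bound is sharp.

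For the second question, call $g_2$ *more concave* than $g_1$ if, for each $\kappa>0$, there is $s_\kappa\in[0,\infty]$ such that $dg_2-\kappa\,dg_1$ is non-negative on $[0,s_\kappa[$ and non-positive on $]s_\kappa,\infty[$. This holds whenever $dg_2/dg_1$ exists and is non-increasing. It also holds for two fixed allowances when the second is the shorter.

**Proposition 3.2.** *If $g_2$ is more concave than $g_1$, and $s$ is regular for both, then $\pi_2^*(w,s)\ge\pi_1^*(w,s)$ for $-L<w<0$.*

*Proof.* Multiplying a penalty by $\kappa>0$ replaces $U(y,s)$ by $\kappa U(y/\kappa,s)$ and leaves $\pi^*$ unchanged. We may therefore scale $g_1$ so that the two dual functions $U^{(1)}(\cdot,s)$ and $U^{(2)}(\cdot,s)$ have slope $-w$ at the same point $y$.

It suffices to show that $V=U^{(2)}-U^{(1)}$ is quasi-convex in $y$, that is, first non-increasing and then non-decreasing. Indeed, $V$ then has no strict local maximum, so $V_y(y,s)=0$ implies $V_{yy}(y,s)\ge0$. Quasi-convexity is preserved by pointwise limits, so we prove it for the recursion (2.15).

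Let $p$ be the difference of the two truncated functions $h$, taken in the same order as $V$. As grid time runs backward, $p$ starts at $0$, is non-increasing during a first phase, and is non-decreasing during a second phase. Write $(p;V)$ for the function on $\{-1\}\cup[0,\infty[$ that equals $p$ at $-1$ and $V$ elsewhere.

We claim that $(p;V)$ is non-decreasing in the first phase and quasi-convex in the second. It is initially zero, and updating $p$ preserves the relevant property. We check that the three operations in (2.15) preserve both properties.

*Averaging.* The function $\hat V(y)=\mathbb E\,V(yH_\Delta)$ satisfies $\hat V(0)=V(0)$ and $\hat V(\infty)=0$. In the variable $\log y$, it is a Gaussian convolution. Such a convolution preserves a single sign change from negative to positive [24]. Applying this fact to the derivative shows that quasi-convexity is preserved, and monotonicity clearly is. The same follows for $(p;V)$, which is quasi-convex exactly when $V$ is quasi-convex and either $p\ge V(0)$ or $V$ is non-decreasing.

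*Taking the maximum with $Ly$.* Write $F_i=Ly+v_i^+$, where $v_i$ is the second entry of the maximum in (2.15) minus $Ly$. Then $v_i$ is strictly decreasing, with a zero $y_i\ge0$, and $v_2-v_1=\hat V$. The difference $P=F_2-F_1$ equals $\hat V$ up to $y_1\wedge y_2$.

If $y_2\le y_1$, then $P=-v_1^+$ is non-decreasing after $y_2$, so both properties persist. If $y_1<y_2$, then $\hat V(y_1)>0=\hat V(\infty)$, which is impossible in the first phase. In the second phase, it forces $(p;\hat V)$ to be non-increasing up to $y_1$, and $P=v_2^+$ is non-increasing afterward.

*Reflection.* The new difference is $V(y)=F_2(y\vee z_2)-F_1(y\vee z_1)$, where $z_1$ and $z_2$ are the two new boundary points. It equals $P$ beyond $z_1\vee z_2$, and $V(0)=p+(z_1-z_2)/k$.

If $z_2<z_1$, then $P(z_2)>p$, so $P$ is non-decreasing after $z_2$. Hence $(p;V)$ is non-decreasing. If $z_2\ge z_1$, then $(p;V)$ is non-increasing up to $z_2$ and equals $P$ afterward, so it is quasi-convex. In the first phase, $P\ge p$ implies $z_2\le z_1$. The latter case then occurs only when $z_2=z_1$, and $(p;V)$ remains non-decreasing. ∎

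For exponential penalties, Proposition 3.2 gives the weak form of the monotonicity in $\rho$ proved in [4, Proposition 3.2]. It also shows that the strategy of [3] lies below the strategy for every concave penalty and above the strategy for every convex one. The next corollary describes an effect that is absent from both of those papers.

**Corollary 3.1.** *Fix $-L<w<0$. For a fixed allowance, or if $g$ has a positive log-concave density, $\pi^*(w,s)$ is non-decreasing in $s$. If $g$ has a positive log-convex density, it is non-increasing in $s$.*

*Proof.* By uniqueness and scaling, $\pi^*(\cdot,s)$ is the initial strategy for the penalty $g(s+\cdot)-g(s)$. As $s$ grows, these penalties become more concave in the first two cases and less concave in the third. ∎

The third question is answered by (2.21) and item 2 of Proposition 2.1.

**Corollary 3.2.** *For every penalty and $0\le w\le c/r$,*
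$$
\beta_\infty\,\mathbb E\,g(\tau_d)\Big(1-\frac{rw}c\Big)^q\ \le\ \psi(w)\ \le\ \beta_0\,\mathbb E\,g(\tau_d)\Big(1-\frac{rw}c\Big)^q .
$$

Section 4 shows that neither constant can be improved. The numerical example in [4] takes $r=0.04$, $\mu=0.08$, $\sigma=0.2$, $c=1$, $L=100$, and $\lambda=0.01$. For those values, $\beta_\infty\approx0.085$ and $\beta_0\approx0.136$.

## 4 Asymptotics for Short and Long Allowances

Let $g=\mathbf 1_{]T,\infty[}$. By Theorem 2.2, the minimum probability of lifetime cumulative Parisian ruin has the form
$$
\min_\pi\mathbb P(A_{\tau_d}>T)=\beta(T)\Big(1-\frac{rw}c\Big)^q,\qquad0\le w\le c/r .
$$
Let $z_T$ solve the boundary equation for $h=\mathbf 1_{[0,T]}$. By scaling, $\beta(T)=e^{-\lambda T}z_T(0)/k$. By uniqueness, $z_T(s)=z_{T-s}(0)$ for $s<T$.

### 4.1 Expansion for Small $T$

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function.

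**Proposition 4.1.** *Let $\alpha>0$ be the unique root of $\alpha\Phi(\alpha)=kL\phi(\alpha)$. As $T\downarrow0$,*
$$
\beta(T)=\beta_0\big(1-\alpha\theta\sqrt T\big)+O(T).
$$

*Proof.* We first verify the identity
$$
\mathbb E\max_{u\le1}\big(B_u-\alpha\sqrt u\big)=\phi(\alpha)/\Phi(\alpha).\tag{4.1}
$$
By time reversal, the maximum has the law at time $1$ of a Brownian motion started at $-\alpha$ and reflected upward at $v\mapsto-\alpha\sqrt{1-v}$. Consider
$$
f(x,t)=x+\frac{\sqrt t\,\phi(x/\sqrt t)-x\,\Phi(-x/\sqrt t)}{\Phi(\alpha)}.
$$
This function satisfies $f_t=\frac12f_{xx}$, $f_x(-\alpha\sqrt t,t)=0$, and $f(x,0)=x$ for $x\ge0$, and $f_x$ is bounded. By Itô's formula, the expectation in (4.1) equals $f(-\alpha,1)=\phi(\alpha)/\Phi(\alpha)$.

Next, suppose $z\in\mathcal Z$ vanishes after $T$, and let $s\le T$. It is optimal to stop by time $T-s$, and $e^{rt}Y_t$ is a submartingale. Hence
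$$
(L-cTe^{rT})\,\mathbb E\,Y_{T-s}\le U^z(y,s)\le Le^{rT}\,\mathbb E\,Y_{T-s}.\tag{4.2}
$$
The expectation here is non-decreasing in both $y$ and $z$.

For $K\in\mathbb R$ and small $T$ with $|K|\sqrt T\le1$, take
$$
z^K(s)=k\beta_0\big(1-\alpha\theta\sqrt{T-s}+KT\big)\mathbf 1_{[0,T]}(s),
$$
and start $Y$ at $(z^K(s),s)$. Reversing time in (2.5), expanding the exponential, and using (4.1), we get
$$
\mathbb E\,Y_{T-s}=k\beta_0\Big(1+KT+\theta\sqrt{T-s}\,\frac{\phi(\alpha)}{\Phi(\alpha)}\Big)+O(T),
$$
uniformly in $s$ and $K$. By the choice of $\alpha$,
$$
z^K(s)/k+L\,\mathbb E\,Y_{T-s}=1+KT+O(T).\tag{4.3}
$$

For a large fixed $K$ and all small $T$, (4.2) and (4.3) show that $z^K$ satisfies (2.9). Theorem 2.1 then gives
$$
z_T(0)/k\ge1-U^{z^K}\big(z^K(0),0\big)\ge\beta_0\big(1-\alpha\theta\sqrt T-K'T\big)
$$
for some $K'>0$. This is the required lower bound.

Applying the lower bound to each shorter allowance gives $z_T\ge z^{-K'}$. By (4.2) and (4.3),
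$$
1-z_T(0)/k=U^{z_T}\big(z_T(0),0\big)\ge1-z^{-K'}(0)/k-O(T),
$$
which is the matching upper bound. ∎

Because $\beta_0<1$, the minimum probability of cumulative Parisian ruin does *not* converge to the minimum probability of ruin as $T\downarrow0$. However short the allowance, it lets the individual gamble with her whole credit line.

### 4.2 Limit for Large $T$

**Proposition 4.2.** *The function $e^{\lambda T}\beta(T)$ is non-increasing and tends to $\beta_\infty$ as $T\to\infty$. For fixed $s$ and $-L<w<0$, the optimal amount $\pi^*(w,s)$ tends to $2(c-rw)/(\mu-r)$.*

*Proof.* Since $U^{z_T}(0,\cdot)$ is non-increasing, (2.13) shows that $z_T$ is non-decreasing on $[0,T]$. Thus $z_T(0)$ decreases to a limit $\zeta\ge k\beta_\infty$, and $z_T\to\zeta$ locally uniformly.

For reflection at the constant level $\zeta$, the finite-horizon stopping values increase to $u_\zeta$. Indeed, (2.6) gives the upper bound. For the lower bound, stop when $Y$ first reaches $[\zeta\bar y,\infty[$. This time is almost surely finite, and until then $Y$ is bounded and (2.6) is an equality.

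By (2.8) and Proposition 2.1, it follows that
$$
u_\zeta\le\liminf_{T\to\infty}U^{z_T}\le\limsup_{T\to\infty}U^{z_T}\le u_{k\beta_\infty}.
$$
Evaluating at $y=0$ gives $\zeta=k\beta_\infty$, and hence $U^{z_T}\to u_\zeta$.

Each compact subset of $]\zeta,\zeta\bar y[\,\times[0,\infty[$ therefore lies in $\mathcal C$ for large $T$. Interior estimates for the linear equation in (2.14) give locally uniform convergence of $U_y$ and $U_{yy}$. The limit of $\pi^*$ now follows from the equality in (2.6). ∎

## 5 Conclusions

We determined the minimum expected value of an arbitrary penalty on lifetime in debt and, in particular, the minimum probability of lifetime cumulative Parisian ruin. With positive wealth, the individual follows Young's ruin-minimizing strategy, regardless of the penalty or of her history. With negative wealth, her strategy is determined by one moving boundary, which the recursion (2.15) computes. Her leverage is at least that of an immortal ruin minimizer, and it is ordered by the concavity of the penalty.

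Two questions remain open. First, the value formula holds for every penalty, but we proved that the infimum is attained only under (R). Second, the optimal wealth process is a weak solution of its equation, and we have not shown that it is adapted to the filtration of the risky asset alone.

## References

1. Young, V.R.: Optimal investment strategy to minimize the probability of lifetime ruin. N. Am. Actuar. J. 8(4) (2004)
2. Bayraktar, E., Young, V.R.: Correspondence between lifetime minimum wealth and utility of consumption. Finance Stoch. 11 (2007)
3. Bayraktar, E., Young, V.R.: Optimal investment strategy to minimize occupation time. Ann. Oper. Res. 176 (2010); arXiv:0805.3981
4. Liang, X., Young, V.R.: Minimizing the probability of lifetime exponential Parisian ruin. J. Optim. Theory Appl. 184 (2020); arXiv:2104.12638
5. Landriault, D., Renaud, J.-F., Zhou, X.: Occupation times of spectrally negative Lévy processes with applications. Stoch. Process. Appl. 121 (2011)
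6. Guérin, H., Renaud, J.-F.: On the distribution of cumulative Parisian ruin. Insur. Math. Econ. 73 (2017); arXiv:1509.06857
7. Chesney, M., Jeanblanc-Picqué, M., Yor, M.: Brownian excursions and Parisian barrier options. Adv. Appl. Probab. 29 (1997)
8. Angoshtari, B., Bayraktar, E., Young, V.R.: Minimizing the expected lifetime spent in drawdown under proportional consumption. arXiv:1508.01914 (2015)
9. Cohen, A., Young, V.R.: Minimizing lifetime poverty with a penalty for bankruptcy. arXiv:1509.01694 (2015)
10. Liang, X., Young, V.R.: Minimizing the discounted probability of exponential Parisian ruin via reinsurance. SIAM J. Control Optim. 58 (2020)
11. Sekine, J., Wunsch, M.: Minimizing the time spent in critical benchmark-relative drawdown. arXiv:2607.11335 (2026)
12. Bodnariu, A., Engler, N., Rodosthenous, N.: Outrunning the omega clock: a singular control problem for dividend optimisation with ruin and time-in-distress default. arXiv:2601.21705 (2026)
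13. El Karoui, N., Jeanblanc-Picqué, M.: Optimization of consumption with labor income. Finance Stoch. 2 (1998)
14. Bo, L., Huang, Y., Zhang, T.: Optimal consumption and retirement time under shortfall risk measure. arXiv:2606.18935 (2026)
15. Shepp, L., Shiryaev, A.N.: The Russian option: reduced regret. Ann. Appl. Probab. 3 (1993)
16. Kruse, T., Strack, P.: An inverse optimal stopping problem for diffusion processes. Math. Oper. Res. 44 (2019); arXiv:1406.0209
17. Mandelbaum, A.: Continuous multi-armed bandits and multiparameter processes. Ann. Probab. 15 (1987)
18. Xia, J.: Risk aversion and portfolio selection in a continuous-time model. SIAM J. Control Optim. 49 (2011)
19. Browne, S.: Survival and growth with a liability: optimal portfolio strategies in continuous time. Math. Oper. Res. 22 (1997)
20. Peskir, G., Shiryaev, A.: Optimal Stopping and Free-Boundary Problems. Birkhäuser (2006)
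21. Karatzas, I., Shreve, S.E.: Brownian Motion and Stochastic Calculus, 2nd edn. Springer (1991)
22. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
23. Kurtz, T.G.: The optional sampling theorem for martingales indexed by directed sets. Ann. Probab. 8 (1980)
24. Karlin, S.: Total Positivity, Vol. I. Stanford University Press (1968)
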